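# Minimax shrinkage bounds for Stein estimates under log-concave errors and projections of convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating $\theta\in\mathbb R^p$ from $X=\theta+Z$ under quadratic loss, where $Z$ is centered and log-concave, with no assumption of symmetry or independence. If $Z$ has identity covariance and $p\ge 28$, the James–Stein estimator with its normal-theory constant $p-2$ dominates $X$. So do its positive part and a class of Baranchik estimators. The statement for the James–Stein estimator is false when $3\le p\le7$. We also determine, up to $o(1)$ as $p\to\infty$, the largest James–Stein constant that is minimax for all isotropic projections of uniform distributions on convex bodies in $\mathbb R^{p+k}$. It decreases from $2p-6-2\sqrt{10}$ at $k=0$ to $2p-10-6\sqrt3$ at $k=\infty$, which stands for all isotropic log-concave distributions. Explicit bounds are given for general covariance matrices and for mixtures of centered log-concave distributions, provided the effective dimension is large enough. The proofs combine a distribution-free inequality, which removes $\theta$ from the risk comparison, with Letwin's variance bound for quadratic forms.

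*AMS subject classifications:* primary 62C20; secondary 62J07, 52A23

*Keywords:* Minimax estimators; James–Stein estimator; Log-concave distributions; Convex bodies; Thin-shell inequality

## 1. Introduction

Let
$$X=\theta+Z,\qquad \theta\in\mathbb R^p,\quad p\ge3, \tag{1}$$
where $Z$ has a density, mean zero and covariance matrix $\Sigma$. Write
$$T=\operatorname{tr}\Sigma,\qquad \lambda=\lambda_{\max}(\Sigma),\qquad d=T/\lambda .$$
We call $d$ the effective dimension, and we call $Z$ isotropic if $\Sigma=I_p$. The loss is $\|\delta-\theta\|^2$. The best equivariant estimator $X$ has constant risk $T$ and is minimax, so any estimator that dominates it is minimax too.

We study estimators of the Baranchik form [1],
$$\delta_{b,r}(X)=\left(1-b\,\frac{r(\|X\|^2)}{\|X\|^2}\right)X,\qquad r\in\mathcal R. \tag{2}$$
Here $\mathcal R$ is the set of non-decreasing functions $r:(0,\infty)\to(0,1]$ for which $r(t)/t$ is non-increasing. It contains every concave function with values in $(0,1]$. The choice $r=1$ gives the James–Stein estimator [13], and $r(t)=\min(1,t/b)$ gives its positive part.

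For normal errors, Stein's identity [17] gives domination when $0<b<2(T-2\lambda)$; the role of $d$ goes back to Bock [2]. For spherically symmetric errors, the classical bounds are due to Strawderman [18], Brandwein and Strawderman [5] and Brandwein [4]. Fourdrinier and Strawderman [12] explained all three by the number of hidden coordinates. They showed that if $Z$ is the projection of a spherically symmetric vector in $\mathbb R^{p+k}$ and $p\ge4$, then the James–Stein estimator dominates $X$ for
$$0<b<2\,\frac{p+k-2}{p+k}\,\frac1{E_0[\|X\|^{-2}]}. \tag{3}$$
For $k\geq2$, their distributions are mixtures of projections of uniform distributions on concentric Euclidean balls.

This paper replaces the ball by an arbitrary convex body. The projections are then log-concave, and they approximate every log-concave distribution as the number of hidden coordinates grows. They may be skewed and have dependent coordinates, so the spherical averaging behind (3) is not available.

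Our first main result (Theorem 2.2) is that, for every centered log-concave $Z$ with $d\ge22$, the estimator (2) dominates $X$ whenever
$$0<b<2\{T-c(d)\lambda\},\qquad c(d)=5+3\sqrt3+\frac{15}{\sqrt{d-17}}. \tag{4}$$
Thus the normal-theory bound survives with $2$ replaced by a number below $17$. In particular, $b=p-2$ works for every isotropic log-concave error once $p\ge28$.

Our second main result (Theorem 3.1) shows that $5+3\sqrt3$ cannot be lowered, and gives the effect of the hidden coordinates. As $p\to\infty$, the largest James–Stein constant that is minimax for all isotropic projections of uniform distributions on convex bodies in $\mathbb R^{p+k}$ is
$$2p-2-v-\sqrt{(v+1)(v+4)}+o(1),\qquad v=8-\frac{4p}{p+k}, \tag{5}$$
uniformly in $k$.

Without spherical symmetry, Brown [7] established inadmissibility in great generality. Explicit improvements were found by Shinozaki [16] for independent coordinates and by Xu [19] for sign-invariant errors. The closest work is that of Fathi, Goldstein, Reinert and Saumard [11]. They prove domination by the James–Stein estimator when $Z$ has a Stein kernel bounded above and below. This covers densities $e^{-\psi}$ with $c_-I\preceq\nabla^2\psi\preceq c_+I$, for $0<b<2p/c_+-4/c_-$. For general log-concave errors their risk bounds carry a remainder term, which they study in high dimension. The bound (4) has no remainder in the risk, holds for all $\theta$, and uses only $T$ and $\lambda$.

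We rely on one deep result from convex geometry. The thin-shell conjecture was proved by Klartag and Lehec [14], and its sharp constant was given by Chen and Klartag [9]. We use Letwin's sharp version for all quadratic forms [15], stated in Lemma A.1.

Section 2 proves a distribution-free criterion for domination and deduces (4). Section 3 proves (5), and then obtains a bound of the form (3) for mixtures of centered log-concave distributions of effective dimension above $36$. Section 4 gives two examples and Section 5 some remarks. The Appendix contains the facts about log-concave vectors.

## 2. Domination results

Throughout, we write
$$W=\|X\|^2,\qquad V=Z'X,\qquad \phi(t)=r(t)/t,$$
and $\Delta(\theta)$ denotes the risk of $\delta_{b,r}$ minus $T$. Note that $E_\theta V=T$. Since $r\le1$, for all $b>0$ and all real $\beta$,
$$
\begin{aligned}
\|\delta_{b,r}(X)-\theta\|^2-\|Z\|^2&=b^2r(W)\phi(W)-2bV\phi(W)\\
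&\le-b(2\beta-b)\phi(W)+2b(\beta-V)\phi(W).
\end{aligned}\tag{6}
$$
For a unit vector $e$, we split the error into
$$Y=e'Z,\qquad Q=\|Z\|^2-Y^2 .$$
The following criterion does not involve $\theta$ and does not require log-concavity.

**Theorem 2.1.** *Let $X$ be as in (1) and let $\beta>0$. Suppose that for each unit vector $e$ there are $\eta\in(0,1)$ and $\gamma\ge\beta$ such that*
$$\frac1{4\eta(1-\eta)}\,E\left[\frac{(\gamma-Q+\eta Y^2)^2}{Q}+(1+\eta)^2Y^2\right]\le T-\beta. \tag{7}$$
*Then, for all $r\in\mathcal R$ and all $\theta$,*
$$E_\theta[(\beta-V)\phi(W)]\le0 . \tag{8}$$
*Consequently, if $0<b<2\beta$, then for all $\theta$*
$$\Delta(\theta)\le-b(2\beta-b)\,E_\theta[\phi(W)]<0. \tag{9}$$

**Proof.** Write $\theta=\tau e$ with $\tau\ge0$ and $\|e\|=1$, and take the corresponding $\eta$ and $\gamma$. Let $\Gamma\ge0$ be the expression in square brackets in (7), divided by $4\eta(1-\eta)$. Put
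$$S=\tau+Y,\qquad m=\tau^2+\frac{\gamma-(1-\eta)\beta}{\eta}>0 .$$
Then $W=S^2+Q$, $V=YS+Q$ and $\tau^2=S^2-2YS+Y^2$. Hence
$$\eta(m-W)+(1-\eta)(\beta-V)=(\gamma-Q+\eta Y^2)-(1+\eta)YS .$$
By the inequality $4xy\le(x+y)^2$, followed by the Cauchy–Schwarz inequality in $\mathbb R^2$,
$$4\eta(1-\eta)(m-W)(\beta-V)\le(Q+S^2)\left[\frac{(\gamma-Q+\eta Y^2)^2}{Q}+(1+\eta)^2Y^2\right].$$
Since $Q+S^2=W$, this says that $(\beta-V)(m/W-1)\le\Gamma$.

The function $\phi$ is non-increasing and $t\phi(t)$ is non-decreasing. Therefore $\phi(W)/\phi(m)$ lies between $1$ and $m/W$. As $\Gamma\ge0$, it follows that $(\beta-V)\{\phi(W)/\phi(m)-1\}\le\Gamma$, that is,
$$(\beta-V)\phi(W)\le\phi(m)\,(\beta-V+\Gamma).$$
The right side is integrable, with expectation $\phi(m)(\beta-T+E\Gamma)\le0$. This proves (8), and (9) follows from (6). □

**Theorem 2.2.** *Let $Z$ be centered and log-concave with $d\ge22$, and let $\beta=T-c(d)\lambda$, with $c(d)$ as in (4). Then (8) and (9) hold. In particular, for every $r\in\mathcal R$ and $0<b<2\beta$, the estimator $\delta_{b,r}$ has strictly smaller risk than $X$ at every $\theta$.*

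**Proof.** Condition (7) is preserved when $Z$ is rescaled and $\beta,\gamma$ are rescaled like $T$. We may therefore take $\lambda=1$ and $T=d$. Since $10<c(d)<17$, we have $0<\beta<d-10$.

Take $\eta=2\sqrt3-3$, and take $\gamma\ge d-10$ from Lemma A.3. By that lemma, and since $EY^2\le1$ and $d-9\ge13$, the left side of (7) is at most
$$\frac{8+(1+\eta)^2}{4\eta(1-\eta)}+\frac{16+122\eta/\sqrt{13}}{4(1-\eta)}\cdot\frac1{\sqrt{d-17}} .$$
The first term equals $(24-8\sqrt3)/(56\sqrt3-96)=5+3\sqrt3$. The coefficient of $(d-17)^{-1/2}$ is less than $14.8$. So (7) holds, and Theorem 2.1 applies. □

**Corollary 2.1.** *Let $Z$ be centered and log-concave with $\Sigma=\sigma^2I_p$ and $p\ge28$. Then $\delta_{b,r}$ with $b=(p-2)\sigma^2$ dominates $X$ for every $r\in\mathcal R$.*

**Proof.** Here $d=p$ and $c(p)\le c(28)<15$. Hence $2\{p-c(p)\}>2p-30\ge p-2$. □

Besides the James–Stein estimator and its positive part, the corollary covers the normal-theory generalized Bayes estimator for Stein's prior $\|\theta\|^{2-p}$ [17]. Indeed, for $\sigma=1$ that estimator has
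$$(p-2)\,r(t)=E[\chi^2_{p-2}\mid\chi^2_{p-2}\le t]=t\,\frac{\int_0^1u^{p/2-1}e^{-ut/2}\,du}{\int_0^1u^{p/2-2}e^{-ut/2}\,du}.$$
The first expression increases to $p-2$, and the ratio of integrals decreases, so $r\in\mathcal R$.

The next corollary compares the James–Stein estimator with the best multiple of $X$ chosen with knowledge of $\theta$. The excess risk is below $34\lambda$, however large the dimension.

**Corollary 2.2.** *Under the assumptions of Theorem 2.2, the James–Stein estimator with $b=\beta$ satisfies, for all $\theta$,*
$$E_\theta\|\delta_{\beta,1}(X)-\theta\|^2\le\min_{a\in\mathbb R}E_\theta\|aX-\theta\|^2+2c(d)\lambda .$$

**Proof.** By (9) and Jensen's inequality, the left side is at most $T-\beta^2/(T+\|\theta\|^2)$. The minimum on the right equals $T-T^2/(T+\|\theta\|^2)$. The difference is at most $(T^2-\beta^2)/T\le2(T-\beta)$. □

## 3. Sharpness and extension of the minimax results

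For an integer $k\ge0$, let $\mathcal K_{p,k}$ be the class of isotropic distributions of $Z\in\mathbb R^p$ such that, for some $U\in\mathbb R^k$, the vector $(Z,U)$ is uniform on a convex body in $\mathbb R^{p+k}$. Let $\mathcal K_{p,\infty}$ be the class of all isotropic log-concave distributions. Then
$$\mathcal K_{p,0}\subset\mathcal K_{p,1}\subset\cdots\subset\mathcal K_{p,\infty}.$$
As in [12], the hidden dimension can be read from the density $f$. For $1\le k<\infty$, the condition is that $f^{1/k}$ be concave on a convex support [3].

Let $b(p,k)$ be the supremum of those $b\geq0$ for which $\delta_{b,1}$ is minimax under every distribution in $\mathcal K_{p,k}$. Put
$$v_{p,k}=8-\frac{4p}{p+k},\qquad v_{p,\infty}=8,\qquad \kappa(v)=\frac{v+2+\sqrt{(v+1)(v+4)}}2 .$$
Thus $\kappa(4)=3+\sqrt{10}$ and $\kappa(8)=5+3\sqrt3$. In general, $\kappa(v)$ is the larger root of
$$\kappa^2-(v+2)\kappa-v/4=0. \tag{10}$$

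**Theorem 3.1.**

1. *There is an absolute constant $C$ such that $\delta_{b,r}$ dominates $X$, for every distribution in $\mathcal K_{p,k}$ and every $r\in\mathcal R$, whenever*
$$0<b<2\{p-\kappa(v_{p,k})\}-C/\sqrt p .$$
2. *As $p\to\infty$, uniformly in $0\le k\le\infty$,*
$$b(p,k)=2\{p-\kappa(v_{p,k})\}+o(1).$$

**Proof of part 1.** By enlarging $C$ we may assume $p\ge18$. All implied constants in this part are absolute. Fix $e$, and put $q=EQ=p-1$ and $v=v_{p,k}$. We first show that
$$\operatorname{Var}Q\le vq+O(1). \tag{11}$$
For $k=\infty$ this is Lemma A.1(a).

For $N=p+k<\infty$ we pass to a cone, as in [9]. Let $G$ be a Gamma variable of shape $N+1$, independent of $(Z,U)$. The vector $(GZ,GU,G)$ has density proportional to $e^{-g}$ on a convex cone, where $g$ is the last coordinate. So $GZ/\sqrt{EG^2}$ is isotropic and log-concave, and Lemma A.1(a) gives
$$\frac{EG^4}{(EG^2)^2}\,EQ^2-q^2\le8q,\qquad\text{where}\quad\frac{EG^4}{(EG^2)^2}=\frac{(N+3)(N+4)}{(N+1)(N+2)}\ge1+\frac4{N+1}.$$
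Hence $\operatorname{Var}Q\le8q-4q^2/(N+1)$, which implies (11) because $N\ge p$.

Lemmas A.1 and A.2 give $E(Q-q)^6=O(p^3)$, $EY^8=O(1)$ and $EQ^{-2}=O(p^{-2})$. By the Cauchy–Schwarz inequality, $E[Y^4/Q]=O(1/p)$ and
$$E\frac{(Q-q)^2}{Q}=\frac{\operatorname{Var}Q}{q}-E\frac{(Q-q)^3}{qQ}\le v+O(p^{-1/2}).$$
The triangle inequality in $L^2$ then gives $E[(q-Q+\eta Y^2)^2/Q]\le v+O(p^{-1/2})$ for $0<\eta<1$.

Now take $\gamma=q$ and $\eta=(2\kappa-1)/(4\kappa+1)$, where $\kappa=\kappa(v)$. Then $0.4<\eta<0.5$, and (10) gives
$$v+(1+\eta)^2=4\kappa\,\eta(1-\eta).$$
The left side of (7) is therefore at most $\kappa+C'/\sqrt p$ for an absolute constant $C'$. Theorem 2.1 applies with $\beta=p-\kappa-C'/\sqrt p$ whenever this number is positive. □

**Proof of part 2.** Part 1 gives the lower bound on $b(p,k)$. For the upper bound, we may replace $k=\infty$ by $k=p^2$, since $b(p,\infty)\le b(p,p^2)$. By passing to subsequences, it is enough to consider $p\to\infty$ with $N=p+k$ finite and $p/N\to\rho\in[0,1]$, and to prove
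$$\limsup\{b(p,k)-2p\}\le-2\kappa(v),\qquad v=8-4\rho. \tag{12}$$
The idea is to bend one facet of a simplex, so that a linear function of the error becomes almost perfectly correlated with its squared norm.

*Step 1: the facet.* Let $F=\{x\in[0,\infty)^N:\sum x_i=N\}$. Let $\Pi x$ be the orthogonal projection of $(x_1,\dots,x_p)$ onto the hyperplane of vectors with sum zero, which we identify isometrically with $\mathbb R^{p-1}$. Define the convex function
$$\zeta(x)=\frac{\|\Pi x\|^2-p}{\sqrt p}\ \ge-\sqrt p .$$
A uniform point of $F$ can be written $x_i=\varepsilon_i/\bar\varepsilon$, where $\varepsilon_1,\dots,\varepsilon_N$ are independent standard exponential variables with average $\bar\varepsilon$. For such a point,
$$\zeta=\frac1{\sqrt p}\sum_{i\le p}\{(\varepsilon_i-1)^2-1\}-\frac{2\sqrt p}{N}\sum_{i\le N}(\varepsilon_i-1)+o_P(1).$$
We have $\operatorname{Var}(\varepsilon_i-1)^2=8$ and $E(\varepsilon_i-1)^3=2$. By the central limit theorem, $\zeta$ is asymptotically normal with mean zero and variance $8+4\rho-8\rho=v$.

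The vector $\Pi x$ is centered and log-concave, with covariance $\frac N{N+1}I_{p-1}$. In particular $p-2\le E\|\Pi x\|^2\le p$. By Lemma A.1, each moment of $\zeta$ is bounded along the sequence. By Lemma A.2, so is $Ee^{-u\zeta}$ for each fixed $u>0$.

*Step 2: the body.* Fix $a>0$, and put $w(x)=1+a\zeta(x)/N$. For large $p$ we have $w\ge1/2$. Let
$$K=\{gx:\ x\in F,\ 0\le g\le1/w(x)\}\subset\mathbb R^N .$$
For $y=gx$, the number $g=N^{-1}\sum y_i$ is linear in $y$. The function $y\mapsto g\,w(y/g)$ is convex, being the perspective of a convex function. Hence $K$ is a convex body.

From now on, let $y=gx$ be uniform on $K$. The volume element is proportional to $g^{N-1}dg\,dx$. So $x$ has density proportional to $w^{-N}$ with respect to the uniform distribution on $F$, and
$$g=e^{-\varepsilon_0/N}/w(x),$$
where $\varepsilon_0$ is standard exponential and independent of $x$.

As a function of $\zeta$, the weight $w^{-N}$ converges locally uniformly to $e^{-a\zeta}$. It is at most $1+e^{-2a\zeta}$, so by Step 1 it is bounded in $L^2$ under the uniform distribution on $F$. It follows that, under the new distribution, $\zeta$ converges in law to $N(-av,v)$ and still has bounded moments of every order. Moreover,
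$$N(1-g)=\frac{a\zeta+N(1-e^{-\varepsilon_0/N})}{w}=a\zeta+\varepsilon_0+o_P(1). \tag{13}$$
Since $N|1-g|\le2(a|\zeta|+\varepsilon_0)$, the remainder in (13) tends to zero in every $L^j$, $j<\infty$.

*Step 3: the error distribution.* The body $K$ is invariant under permutations of the first $p$ coordinates. Hence $\Pi y$ is centered, has covariance $\sigma^2I_{p-1}$ for some $\sigma>0$, and is uncorrelated with $g$. Put
$$Y=\frac{Eg-g}{\sqrt{\operatorname{Var}g}},\qquad Z=\left(Y,\frac{\Pi y}{\sigma}\right),\qquad H=\frac{\|Z\|^2-p}{\sqrt p}.$$
The vector $Z$ is isotropic. The affine map $y\mapsto Z$ has rank $p$, so it can be completed to an affine bijection of $\mathbb R^N$. Thus the distribution of $Z$ belongs to $\mathcal K_{p,k}$.

By (13) and $N\ge p$,
$$\|\Pi y\|^2=g^2(p+\sqrt p\,\zeta)=p+\sqrt p\,\zeta+O(1)\quad\text{in every }L^j .$$
Therefore $\sigma\to1$, and $H-(\zeta-E\zeta)\to0$ in every $L^j$. Using (13) again, we find that $H$ and $Y$ have bounded moments of every order, and that
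$$EH^2\to v,\qquad E[HY]\to\alpha:=\frac{av}{\sqrt{a^2v+1}}. \tag{14}$$

*Step 4: the risk.* Fix $t>0$, let $\theta=(t\sqrt p,0,\dots,0)$, and put $M=E_\theta W=p(1+t^2)$. Then
$$V-p=\sqrt p\,(H+tY),\qquad W-M=\sqrt p\,(H+2tY).$$
So $M/W\to1$ in probability. Since $W\ge\|Z\|^2-Y^2$, Lemma A.2 shows that $M/W$ is bounded in $L^4$ for large $p$. The convergence therefore holds in $L^2$. As $E_\theta V=p$, it follows from (14) that
$$M\,E_\theta\frac{V-p}{W}=-E_\theta\frac{(V-p)(W-M)}{W}\longrightarrow-\frac{v+3\alpha t+2t^2}{1+t^2}.$$
By the equality in (6), minimaxity of $\delta_{b,1}$ with $b>0$ requires $b\le2E_\theta[V/W]/E_\theta[1/W]$. Hence
$$\limsup\{b(p,k)-2p\}\le-2\,\frac{v+3\alpha t+2t^2}{1+t^2}.$$
Let $a\to\infty$, so that $\alpha\to\sqrt v$, and then maximize the fraction over $t>0$. The maximum is the largest eigenvalue of
$$\begin{pmatrix}v&\frac32\sqrt v\\[2pt] \frac32\sqrt v&2\end{pmatrix}.$$
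The characteristic equation of this matrix is (10). This proves (12). □

**Remark.** Taking $k=\infty$ shows that Theorem 2.2 fails if $5+3\sqrt3$ is replaced by any smaller number. In that case the maximum in Step 4 occurs at $\|\theta\|^2=(2-\sqrt3)p$, an intermediate value of the signal strength.

We next allow mixtures, which may have heavy tails. The components may differ in shape and orientation as well as in scale. The same inverse moment as in (3) governs the bound.

**Theorem 3.2.** *Let $d_0>36$. Suppose that, conditionally on a random element $\omega$, the vector $Z$ is centered and log-concave with effective dimension at least $d_0$. Suppose also that $E\|Z\|^2$ and $E\|Z\|^{-2}$ are finite. Then $\delta_{b,r}$ dominates $X$ for every $r\in\mathcal R$, provided*
$$0<b<2\left(1-\frac{36}{d_0}\right)\frac1{E_0[\|X\|^{-2}]}. \tag{15}$$
*For each such distribution, the James–Stein estimator is not minimax when $b>2/E_0[\|X\|^{-2}]$.*

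**Proof.** The last assertion holds because $\Delta(0)=b^2E_0[\|X\|^{-2}]-2b$ when $r=1$.

Let $2\beta$ be the upper bound in (15). Fix $\theta$, and write $E^\omega$ for conditional expectation given $\omega$. Put
$$T_\omega=E^\omega\|Z\|^2,\qquad \ell=T_\omega/d_0,\qquad M=\|\theta\|^2+T_\omega,$$
$$m=M-14\ell,\qquad m_*=\|\theta\|^2+\beta .$$
The largest eigenvalue of the conditional covariance is at most $\ell$, and $c(d)<14$ for $d\ge36$. By Theorem 2.2, inequality (8) holds conditionally with $T_\omega-14\ell$ in place of $\beta$. Thus
$$E^\omega[(\beta-V)\phi(W)]\le E^\omega[(m_*-m)\phi(W)]. \tag{16}$$

The ratio $r(W)/r(m_*)$ lies between $1$ and $W/m_*$, and
$$(m_*-m)\left(\frac W{m_*}-1\right)=W+m-m_*-\frac{mW}{m_*}\le(\sqrt W-\sqrt m)^2 .$$
Consequently $(m_*-m)\{r(W)/r(m_*)-1\}\le(\sqrt W-\sqrt m)^2$, which rearranges to
$$\frac{(m_*-m)\phi(W)}{r(m_*)}\le\frac{m_*}W+1-2\sqrt{\frac mW}. \tag{17}$$

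Lemma A.4 gives $E^\omega[1/W]\le1/(M-22\ell)$. Jensen's inequality and the bound $2(1-\sqrt x)\le1/x-1$ give
$$2-2E^\omega\sqrt{m/W}\le\frac Mm-1\le\frac{14\ell}{M-22\ell}.$$
Combining these with (16) and (17), we obtain
$$
\begin{aligned}
\frac{E^\omega[(\beta-V)\phi(W)]}{r(m_*)}&\le\frac{m_*-M+36\ell}{M-22\ell}\\
&=\frac{T_\omega}{\|\theta\|^2+(1-22/d_0)T_\omega}\left(\frac\beta{T_\omega}-1+\frac{36}{d_0}\right).
\end{aligned}
$$
The first factor is positive, bounded and non-decreasing in $T_\omega$. The second is decreasing in $T_\omega$. Its mean is at most zero, since $E[1/T_\omega]\le E\|Z\|^{-2}$ by Jensen's inequality. By the covariance inequality, used here as in [12], the product has mean at most zero. Since $m_*$ is not random, (8) holds, and (6) completes the proof. □

For $p>36$, Theorem 3.2 applies with $d_0=p$ to unimodal spherically symmetric distributions, since they are mixtures of uniform distributions on balls. There the factor $p/(p+2)$ of [5,12] is better than $1-36/p$. Theorem 3.2 shows that a factor $1-O(1/p)$ persists when the balls are replaced by arbitrary centered convex bodies with scalar covariance.

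## 4. Examples

**Example 1.** Some restriction on the dimension is needed in Corollary 2.1. Let $Z_i=\varepsilon_i-1$ with independent standard exponential $\varepsilon_i$, and let $\theta=(1,\dots,1)$. Then $X=GD$, where $G=\sum\varepsilon_i$ is Gamma of shape $p$, and $D$ is uniform on the unit simplex and independent of $G$. By Jensen's inequality,
$$J:=E\|D\|^{-2}>\frac1{E\|D\|^2}=\frac{p+1}2 .$$
Here $V=W-G$, so the James–Stein estimator has
$$\Delta(\theta)=b\left\{\frac{bJ}{(p-1)(p-2)}+\frac{2J}{p-1}-2\right\}.$$
For $b=p-2$, this exceeds $b(7-p)/\{2(p-1)\}$. The classical James–Stein estimator is therefore not minimax for $3\le p\le7$. For $p=3$ we have $J>2$, and no positive $b$ is minimax.

**Example 2.** Consider the linear model $y=A\vartheta+\xi$, where $A$ is $n\times p$ of rank $p$. Suppose that $\xi$ is centered and log-concave with known covariance $\sigma^2I_n$. This allows independent centered Laplace, logistic, uniform or exponential errors, as well as dependent uncorrelated errors with a log-concave joint density.

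Let $\hat\vartheta$ be the least squares estimator. Then $X=(A'A)^{1/2}\hat\vartheta$ has a centered log-concave error with covariance $\sigma^2I_p$. By Corollary 2.1, if $p\ge28$, the estimator
$$\left(1-\frac{(p-2)\sigma^2}{\|A\hat\vartheta\|^2}\right)_+\hat\vartheta$$
dominates $\hat\vartheta$ under the loss $\|A(\delta-\vartheta)\|^2$. This holds for every such design and every $n\ge p$.

## 5. Concluding remarks

For isotropic errors, passing from the normal distribution to all log-concave distributions removes only a bounded amount from the minimax range $[0,2(p-2)]$. That amount tends to $6+6\sqrt3$ as $p\to\infty$. For projections of convex bodies, the limiting amount depends on the hidden dimension only through $p/(p+k)$.

Two finite-dimensional questions are left open. The least $p_0$ such that Corollary 2.1 holds for all $p\ge p_0$ lies between $8$ and $28$, and we have not determined it. We also do not know whether the term $15/\sqrt{d-17}$ can be dropped from (4).

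## Appendix

Log-concavity is preserved by affine images and by multiplying the density by $e^{-t\|x\|^2}$ with $t\ge0$. Log-concave vectors have finite moments of all orders. The first lemma collects the other results that we quote.

**Lemma A.1.**

(a) (Letwin [15, Theorem 1.2].) *If $\xi$ is isotropic and log-concave and $B$ is a symmetric matrix, then $\operatorname{Var}(\xi'B\xi)\le8\operatorname{tr}(B^2)$.*

(b) (Eitan [10].) *Among centered log-concave real variables of variance one, each even moment is maximized by the centered exponential. In particular, $EY^8\le14833\,(EY^2)^4$ for every centered log-concave $Y$.*

(c) (See Carbery and Wright [8].) *For each $j\ge2$ there is a constant $C_j$, independent of the dimension, such that $E|P(\xi)|^j\le C_j\{EP(\xi)^2\}^{j/2}$ for every log-concave $\xi$ and every polynomial $P$ of degree at most two.*

Brazitikos and Milman [6] derived small-ball estimates from thin-shell bounds by following the determinant of the covariance along Gaussian tilts. The next proof uses a weighted form of that method, which allows unequal variances and gives the constants we need.

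**Lemma A.2.** *Let $\xi$ be centered and log-concave, with nonsingular covariance $\Sigma_0\preceq I$. Put $Q=\|\xi\|^2$ and $q=EQ$. Then, for $t\ge0$,*
$$Ee^{-tQ}\le(1+8t)^{-q/8}\le e^{-qt+4qt^2}. \tag{18}$$
*If $j$ is a positive integer and $q>8j$, then $EQ^{-j}\le\prod_{i=1}^j(q-8i)^{-1}$.*

**Proof.** Choose coordinates in which $\Sigma_0=\operatorname{diag}(\lambda_i)$. Let $P_t$ have density proportional to $e^{-tQ}$ with respect to the distribution of $\xi$. Let $a_t$ and $\Sigma_t$ be its mean and covariance. Put
$$h(t)=-\log Ee^{-tQ},\qquad \mu(t)=h'(t)=E_tQ .$$
Then $\mu(0)=q$ and $-\mu'(t)=\operatorname{Var}_tQ$.

Let $\Sigma_t=LL^{\mathsf T}$ be the Cholesky factorization, with $L=L(t)$ lower triangular with positive diagonal. It is continuously differentiable in $t$. Under $P_t$, the vector $\tilde\xi=L^{-1}(\xi-a_t)$ is isotropic and log-concave. Differentiating the covariance, and noting that the terms in $\dot a_t$ vanish, gives the entrywise identity
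$$L^{-1}\dot L+(L^{-1}\dot L)^{\mathsf T}=L^{-1}\dot\Sigma_tL^{-\mathsf T}=-\operatorname{Cov}_t(\tilde\xi\tilde\xi^{\mathsf T},Q).$$
The $i$th diagonal entry on the left is the derivative of $\log L_{ii}^2$. Since $\sum\lambda_i^2\le q$, Lemma A.1(a) and the Cauchy–Schwarz inequality yield
$$\frac d{dt}\sum_i\lambda_i\log L_{ii}^2=-\operatorname{Cov}_t\Big(\sum_i\lambda_i\tilde\xi_i^2,\,Q\Big)\ge-\sqrt{8q}\,\sqrt{-\mu'(t)}. \tag{19}$$

By the arithmetic–geometric mean inequality with weights $\lambda_i/q$,
$$\mu(t)\ge\operatorname{tr}\Sigma_t\ge\sum_iL_{ii}^2\ge q\exp\Big(\frac1q\sum_i\lambda_i\log\frac{L_{ii}^2}{\lambda_i}\Big).$$
Integrate (19), using $L_{ii}^2(0)=\lambda_i$, and apply the Cauchy–Schwarz inequality:
$$0\le\log\frac q{\mu(t)}\le\sqrt{\frac8q}\int_0^t\sqrt{-\mu'}\le\left(\frac8q\int_0^t\mu\int_0^t\frac{-\mu'}{\mu}\right)^{1/2}=\left(\frac{8h(t)}q\log\frac q{\mu(t)}\right)^{1/2}.$$
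Hence $\log(q/\mu)\le8h/q$, which means that $(e^{8h/q})'\ge8$. So $e^{8h(t)/q}\ge1+8t$. This is the first inequality in (18), and the second follows from $\log(1+x)\ge x-x^2/2$.

Finally, $(j-1)!\,EQ^{-j}=\int_0^\infty t^{j-1}Ee^{-tQ}\,dt$. By (18), $EQ^{-j}$ is at most the corresponding moment of the Gamma distribution with shape $q/8$ and scale $8$. That moment is the stated product. □

**Lemma A.3.** *Let $Z$ be centered and log-concave with $\lambda=1$ and $d>17$. Let $Y$ and $Q$ be as in Section 2. For $0<\eta\le1$, put $\gamma=EQ-8-\eta EY^2$. Then $\gamma\ge d-10$ and*
$$E\frac{(\gamma-Q+\eta Y^2)^2}{Q}\le8+\frac{16\eta}{\sqrt{d-17}}+\frac{122\eta^2}{\sqrt{(d-9)(d-17)}} .$$

**Proof.** Put $s=EY^2\le1$ and $q=EQ=d-s$. The bound on $\gamma$ is immediate. Put
$$n=q-16\ge d-17,\qquad u=n+8,\qquad D=Y^2-s .$$
Lemma A.1(a) gives $ED^2\le8$. Since $D^4\le Y^8+1$, Lemma A.1(b) gives $ED^4\le14834<122^2$.

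Apply Lemma A.2 to the projection of $Z$ onto $e^\perp$. It gives $EQ^{-2}\le1/(un)$ and $\epsilon:=1-uEQ^{-1}\ge0$. Therefore
$$E\frac{(u-Q)^2}Q=8-u\epsilon,\qquad E\left(\frac uQ-1\right)^2\le\frac8n+2\epsilon .$$
Now $\gamma-Q+\eta Y^2=u-Q+\eta D$. Expanding the square and using the Cauchy–Schwarz inequality twice,
$$
\begin{aligned}
E\frac{(u-Q+\eta D)^2}Q&=8-u\epsilon+2\eta E\left[D\left(\frac uQ-1\right)\right]+\eta^2E\frac{D^2}Q\\
&\le8-u\epsilon+2\eta\sqrt{\frac{64}n+16\epsilon}+\frac{122\eta^2}{\sqrt{un}} .
\end{aligned}
$$
We have $\sqrt{64/n+16\epsilon}\le8/\sqrt n+\epsilon\sqrt n$ and $2\eta\sqrt n\le u$. The terms in $\epsilon$ thus have a non-positive sum, and the lemma follows. □

**Lemma A.4.** *If $Z$ is centered and log-concave with $d\ge36$, then for all $\theta$*
$$E_\theta[\|X\|^{-2}]\le\frac1{\|\theta\|^2+T-22\lambda}.$$

**Proof.** Rescale so that $\lambda=1$, and write $\theta=\tau e$ and $S=\tau+Y$. Take $\gamma$ from Lemma A.3 with $\eta=1$, and put $m=\tau^2+\gamma$. Then $m-W=(\gamma-Q+Y^2)-2YS$. By the Cauchy–Schwarz inequality and Lemma A.3,
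$$E_\theta\frac{(m-W)^2}W\le E\frac{(\gamma-Q+Y^2)^2}Q+4EY^2\le12+\frac{16}{\sqrt{19}}+\frac{122}{\sqrt{513}}<22 .$$
Let $I=E_\theta[1/W]$, which is finite because $W\ge Q$. The left side equals $m^2I-2m+\tau^2+T$, which is at least $\tau^2+T-1/I$. Hence $1/I\ge\tau^2+T-22>0$. □
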